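# A short proof of the linear convergence of the proximal multiplier algorithm with proximal distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarmiento, Papa Quiroz and Oliveira proved that their proximal multiplier algorithm for separable convex programs converges linearly when the step sizes lie in a prescribed interval and the inverse of the saddle-point operator is Lipschitz continuous at the origin. They treated the inexact method, with summable relative errors, when the induced distance is quadratic, and the exact method when that distance is bounded above by a quadratic. We derive both results from one inequality, evaluated at the solution and at a resolvent point. Convergence of the iterates need not be known beforehand. Their Lipschitz hypothesis on the gradients of the distances is needed only to recover their explicit constant in the exact case, so linear convergence also holds for solutions on the boundary of the constraint sets.

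**Keywords:** proximal multiplier method; proximal distances; resolvent; linear convergence.

**AMS Subject Classification:** 90C25; 65K05; 47H05.

## 1. Introduction

We study the problem

$$(CP)\qquad \min\{f(x)+g(z):\ Ax+Bz=b,\ x\in\bar C,\ z\in\bar K\}.$$

Here $f$ and $g$ are closed proper convex functions on $\mathbb R^n$ and $\mathbb R^l$, the sets $C\subset\mathbb R^n$ and $K\subset\mathbb R^l$ are nonempty, open and convex, and $b\in\mathbb R^m$ with $m\ge1$.

Chen and Teboulle [5] decomposed such problems by predicting the multiplier, taking separate proximal steps in $x$ and $z$, and then correcting the multiplier. They obtained a linear rate by following Rockafellar [10, 11]. Their method was later extended by Tseng [17], placed in a hybrid proximal framework by Solodov [15], and recognized as a proximal point method in another metric by Becker [4]. These analyses use quadratic proximal terms. Nonquadratic versions appear in [1, 7].

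Sarmiento, Papa Quiroz and Oliveira [12] unified the methods of [1, 5, 7] in the Proximal Multiplier Algorithm with Proximal Distances (PMAPD). Its rate was established in [13, Theorems 4.5 and 4.7]. That proof imports global convergence from [12] and combines separate primal and dual estimates into a descent inequality. It then bounds an element of the saddle-point operator $S$ at each exact iterate, using a Lipschitz hypothesis $(\mathcal T_3)$ on the gradients of the distances.

We give a shorter proof. Let $w^k$ be the primal-dual iterates, $w^*$ the solution and $\hat H$ the primal-dual induced distance. Assume the step-size rule of [13] and that $S^{-1}$ is Lipschitz continuous at the origin.

- If $\hat H$ is quadratic and the relative errors are summable, then $\|w^k-w^*\|$ converges linearly to zero, with the bound on the ratio stated in [13, Theorem 4.5]. We do not use $(\mathcal T_3)$. This is Theorem 4.2.
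- If $\hat H$ is bounded above by a quadratic and the steps are exact, then $\hat H(w^*,w^k)$ converges linearly to zero. If also $(\mathcal T_3)$ holds at the solution, the ratio is that of [13, Theorem 4.7]. This is Theorem 4.3.

The idea is to write the descent inequality for *every* point of the graph of $S$. At the solution it gives descent, and at a resolvent point it gives contraction. The only outside fact used is Minty's theorem for the maximal monotone operator $S$.

Several ingredients have precedents. Eliminating the predictor, as in (9), is the linearized augmented Lagrangian interpretation of Shefi and Teboulle [14] and Ma [8]. Applying the hypothesis on $S^{-1}$ at a resolvent point goes back at least to Solodov and Svaiter [16]. Inequality (12) is an operator analogue of Fercoq's estimates with a smoothed gap [6]. Relative errors are handled as in [11].

Section 2 contains the preliminaries and Section 3 the algorithm. The proofs are in Section 4, and Section 5 discusses the hypotheses.

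## 2. Preliminaries on convex analysis and proximal distances

Norms are Euclidean norms or the associated operator norms. We write $u=(x,z)$, $w=(u,y)$ and $Q=[A\ \ B]$. Let $F(u)=f(x)+g(z)$ on $\bar C\times\bar K$ and $F=+\infty$ elsewhere, and assume that $F$ is proper. The saddle points of the Lagrangian $F(u)+\langle y,Qu-b\rangle$ are the zeros of

$$S(u,y)=\big(\partial F(u)+Q^Ty\big)\times\{b-Qu\}.\tag{1}$$

This operator is maximal monotone [10], and its domain lies in $\bar C\times\bar K\times\mathbb R^m$. By Minty's theorem [9], for every $\bar w$ and every $t>0$ there is a pair $(w,v)$ with

$$v\in S(w),\qquad \bar w-w=tv.\tag{2}$$

### 2.1. Proximal distances

We use the following properties of a proximal distance $d_0$ on $C$ and its induced distance $H_0$; see [2] and [13, Section 2.1].

For $x'\in C$, the function $d_0(\cdot,x')$ is nonnegative, closed and convex. It is differentiable on $C$, its subdifferential has domain $C$, and it vanishes at $x'$. In particular $\nabla_1d_0(x',x')=0$, where $\nabla_1$ is the gradient in the first variable.

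The function $H_0:\bar C\times C\to[0,\infty)$ vanishes on the diagonal. For some $\gamma\in(0,1]$ it satisfies

$$\langle x-x'',\nabla_1d_0(x'',x')\rangle\le H_0(x,x')-H_0(x,x'')-\gamma H_0(x'',x')\tag{3}$$

for all $x\in\bar C$ and $x',x''\in C$. Every pair admitted in [13] has these properties.

## 3. The algorithm

Fix such a pair $(d_0,H_0)$ on $C$, and a pair $(d_0',H_0')$ on $K$ with constant $\gamma'$. For $\mu>0$ put

$$d(x,x')=d_0(x,x')+\tfrac\mu2\|x-x'\|^2,\qquad H(x,x')=H_0(x,x')+\tfrac\mu2\|x-x'\|^2,\tag{4}$$

and define $d',H'$ likewise with $\mu'>0$. We have the identity

$$2\langle x-x'',x''-x'\rangle=\|x-x'\|^2-\|x-x''\|^2-\|x''-x'\|^2,\tag{5}$$

so $(d,H)$ and $(d',H')$ satisfy (3) with the same constants $\gamma$ and $\gamma'$. For $w\in\bar C\times\bar K\times\mathbb R^m$ and $w'\in C\times K\times\mathbb R^m$, set

$$\hat H(w,w')=H(x,x')+H'(z,z')+\tfrac12\|y-y'\|^2 .$$

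**The (PMAPD) algorithm [12].** Start from $w^0\in C\times K\times\mathbb R^m$. At iteration $k$, use a step size $\lambda_k>0$ and tolerances $a_k,b_k\ge0$.

**Step 1.** Set $p^{k+1}=y^k+\lambda_k(Qu^k-b)$.

**Step 2.** Find $u^{k+1}=(x^{k+1},z^{k+1})\in C\times K$ with

$$-\lambda_k^{-1}\nabla_1d(x^{k+1},x^k)-A^Tp^{k+1}\in\partial_{a_k}f(x^{k+1}),$$

$$-\lambda_k^{-1}\nabla_1d'(z^{k+1},z^k)-B^Tp^{k+1}\in\partial_{b_k}g(z^{k+1}).$$

Here $\partial_\epsilon$ is the $\epsilon$-subdifferential.

**Step 3.** Set $y^{k+1}=y^k+\lambda_k(Qu^{k+1}-b)$.

We denote by $\bar w^{k+1}$ the *exact step* from $w^k$, that is, the output of Steps 1–3 with $a_k=b_k=0$. Our statements concern a given sequence for which these points exist. The qualification condition assumed in [13] guarantees this, and we make no other use of it.

Throughout, the step sizes satisfy

$$\eta<\lambda_k<\bar c-\eta,\qquad \bar c=\min\Big\{\frac{\sqrt{\gamma\mu}}{2\|A\|},\frac{\sqrt{\gamma'\mu'}}{2\|B\|}\Big\},\qquad 0<\eta<\frac{\bar c}2.\tag{6}$$

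With $\bar\lambda=\bar c-\eta$, we put

$$D=\min\Big\{\frac{\gamma\mu}2-2\bar\lambda^2\|A\|^2,\ \frac{\gamma'\mu'}2-2\bar\lambda^2\|B\|^2,\ \frac12\Big\}>0.\tag{7}$$

## 4. Rate of convergence

**Assumptions.** Each result below says which of the following it needs.

- $(\mathcal T_1)$ The operator $S$ has a unique zero $w^*=(u^*,y^*)$. There are $a\ge0$ and $\tau>0$ such that $\|w-w^*\|\le a\|v\|$ whenever $v\in S(w)$ and $\|v\|\le\tau$.
- $(\mathcal T_2)$ There are $\eta_k\ge0$ with $\sum\eta_k<\infty$ such that
$$\|x^{k+1}-\bar x^{k+1}\|\le\eta_k\|x^{k+1}-x^k\|,\qquad \|z^{k+1}-\bar z^{k+1}\|\le\eta_k\|z^{k+1}-z^k\|.$$
- $(\mathcal T_3^*)$ The maps $\nabla_1d_0(\cdot,x')$, $x'\in C$, are $\alpha_1$-Lipschitz on the intersection of $C$ with a fixed ball about $x^*$. The same holds for $d_0'$, $K$ and $z^*$, with a constant $\alpha_2$.

Hypothesis $(\mathcal T_3)$ of [13] asks for the last property at every point of $\bar C$ and $\bar K$. When $(\mathcal T_3^*)$ holds, the constant used in [13] is

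$$\begin{aligned}N=\max\big\{&4\bar\lambda^2(\|A^TA\|^2+\|B^TA\|^2)+2(\alpha_1+\mu)^2\eta^{-2},\\ &4\bar\lambda^2(\|A^TB\|^2+\|B^TB\|^2)+2(\alpha_2+\mu')^2\eta^{-2},\ \ 2\eta^{-2}\big\}.\end{aligned}\tag{8}$$

**Remark 1.** Assumption $(\mathcal T_1)$ implies $a\|Q\|\ge1$. Indeed, $(Q^Te,0)\in S(u^*,y^*+e)$, so $\|e\|\le a\|Q^Te\|$ for small $e\in\mathbb R^m$. Thus $\bar c$ is finite, and the case $a=0$, treated separately in [13], does not occur.

When $k$ is fixed we write $\lambda=\lambda_k$ and $\bar w=(\bar u,\bar y)=\bar w^{k+1}$. We also put

$$h=(h_u,h_y)=\bar w-w^k,\qquad h_u=(h_x,h_z),\qquad E_k=\|h_u\|^2+\tfrac12\|h_y\|^2\ \ge\ \tfrac12\|h\|^2,$$

and $G=\big(\nabla_1d(\bar x,x^k),\nabla_1d'(\bar z,z^k)\big)$.

**Lemma 4.1.** *Let (6) hold and let $w^*$ be a zero of $S$. Then*

$$\bar v:=-\lambda^{-1}\big(G-\lambda^2Q^TQh_u,\ h_y\big)\in S(\bar w),\tag{9}$$

*and for every $w=(u,y)$ and $v\in S(w)$,*

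$$\lambda\langle v,\bar w-w\rangle+DE_k\le\hat H(w,w^k)-\hat H(w,\bar w)-\lambda^2\langle Qh_u,Q(u-u^*)\rangle.\tag{10}$$

*Proof.* Steps 1 and 3 give $p^{k+1}=\bar y-\lambda Qh_u$ and $h_y=\lambda(Q\bar u-b)=\lambda Q(\bar u-u^*)$. Step 2 gives $-\lambda^{-1}G-Q^Tp^{k+1}\in\partial F(\bar u)$. In view of (1), this proves (9).

By monotonicity, $\lambda\langle v,\bar w-w\rangle$ is at most

$$\lambda\langle\bar v,\bar w-w\rangle=\langle G,u-\bar u\rangle+\langle h_y,y-\bar y\rangle+\lambda\langle Qh_u,h_y\rangle-\lambda^2\langle Qh_u,Q(u-u^*)\rangle .$$

By (3), (4) and (5), the first two terms add up to at most

$$\hat H(w,w^k)-\hat H(w,\bar w)-\tfrac{\gamma\mu}2\|h_x\|^2-\tfrac{\gamma'\mu'}2\|h_z\|^2-\tfrac12\|h_y\|^2 .$$

The third term is at most

$$\lambda^2\|Qh_u\|^2+\tfrac14\|h_y\|^2\le2\bar\lambda^2\big(\|A\|^2\|h_x\|^2+\|B\|^2\|h_z\|^2\big)+\tfrac14\|h_y\|^2 .$$

Now (10) follows from (7). $\square$

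**Theorem 4.2.** *Assume (6), $(\mathcal T_1)$ and $(\mathcal T_2)$, and let $\hat H(w,w')=\frac{\hat\alpha}2\|w-w'\|^2$. Then $w^k\to w^*$, and for all large $k$,*

$$\|w^{k+1}-w^*\|\le\theta_k\|w^k-w^*\|,\qquad\text{where }\ \theta_k\to\nu_0:=\Big(1+\frac{D\eta^2}{(a+D\eta)^2}\Big)^{-1/2}<1 .$$

*For any $N\ge2\eta^{-2}$, and in particular for the constant (8), we have for all large $k$*

$$\theta_k\le\frac{\sqrt{a^2\hat\alpha N+2D}+a\sqrt{N\hat\alpha}}{2\sqrt{a^2\hat\alpha N+2D}}<1.\tag{11}$$

*Proof.* The $y$-block of $\hat H$ forces $\hat\alpha=1$. Hence $\mu,\mu'\le1$ by (4), and $\lambda^2\|Q\|^2\le\bar c^{\,2}(\|A\|^2+\|B\|^2)\le\frac12$. Put $r_k=\|w^k-w^*\|$ and $\bar r_k=\|\bar w^{k+1}-w^*\|$.

Expanding the squares, twice the right side of (10) equals

$$r_k^2-\bar r_k^2+2\langle Ph,w-w^*\rangle,\qquad P=\operatorname{diag}(I-\lambda^2Q^TQ,\ I).$$

Since $\|P\|\le1$, the last term is at most $D\|h\|^2+D^{-1}\|w-w^*\|^2$. Also $D\|h\|^2\le2DE_k$. Therefore

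$$r_k^2-\bar r_k^2\ \ge\ 2\lambda\langle v,\bar w-w\rangle-D^{-1}\|w-w^*\|^2\qquad\text{whenever }v\in S(w).\tag{12}$$

*Testing at the solution.* With $(w,v)=(w^*,0)$, inequality (12) gives $\bar r_k\le r_k$. Put $\delta_k=2\eta_k$. From $(\mathcal T_2)$ and $y^{k+1}-\bar y=\lambda Q(u^{k+1}-\bar u)$ we get

$$\|w^{k+1}-\bar w\|\le\delta_k\|w^{k+1}-w^k\|\le\delta_k(r_{k+1}+r_k).$$

So, once $\delta_k<1$,

$$r_{k+1}\le\frac{\bar r_k+\delta_kr_k}{1-\delta_k}.\tag{13}$$

As $\bar r_k\le r_k$ and $\sum\delta_k<\infty$, the sequence $(r_k)$ is bounded.

*Testing at a resolvent point.* Let $t_0=a^2/(D\eta)$, take any $t\ge\max\{t_0,r_k/\tau\}$, and choose $(w,v)$ as in (2). Monotonicity gives

$$0\le\langle v,w-w^*\rangle=\langle v,\bar w-w^*\rangle-t\|v\|^2,$$

so $\|v\|\le\bar r_k/t\le\tau$. By $(\mathcal T_1)$, $\|w-w^*\|\le a\|v\|$, and hence $\bar r_k\le(a+t)\|v\|$. Then (12) yields

$$r_k^2-\bar r_k^2\ge(2\eta t-a^2/D)\|v\|^2\ge\eta t\|v\|^2\ge\frac{\eta t}{(a+t)^2}\,\bar r_k^2 .$$

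Together with (13), this gives

$$r_{k+1}\le\frac{\nu(t)+\delta_k}{1-\delta_k}\,r_k,\qquad \nu(t):=\Big(1+\frac{\eta t}{(a+t)^2}\Big)^{-1/2}<1.\tag{14}$$

The value $t=\max\{t_0,\sup_jr_j/\tau\}$ is admissible for every $k$, so $r_k\to0$. Consequently $t=t_0$ is admissible for all large $k$. Since $\nu(t_0)=\nu_0$, we may take $\theta_k=(\nu_0+\delta_k)/(1-\delta_k)$.

*The bound (11).* By Remark 1, $D\eta\le\frac12a\eta\|Q\|\le a/\sqrt8$, so $(a+D\eta)^2\le2a^2$. Put $q=2D/(a^2N)$, so that $q\le D\eta^2/a^2$. The function $\phi(s)=(1+s)^{-1/2}$ is decreasing and strictly convex. Hence

$$\nu_0\le\phi(q/2)<\tfrac12\big(\phi(0)+\phi(q)\big),$$

and the last expression is the fraction in (11). $\square$

This proves [13, Theorem 4.5]. The same two test points handle the exact method.

**Theorem 4.3.** *Assume (6) and $(\mathcal T_1)$, and let $\hat H(w,w')\le\frac{\hat\beta}2\|w-w'\|^2$ for some $\hat\beta>0$. Suppose that all steps are exact. Then $w^k\to w^*$, and there is $\bar\theta<1$ such that*

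$$\hat H(w^*,w^{k+1})\le\bar\theta\,\hat H(w^*,w^k)\qquad\text{for all large }k.$$

*If $(\mathcal T_3^*)$ also holds, one can take $\bar\theta=a^2N/(a^2N+2D/\hat\beta)$, with $N$ given by (8).*

*Proof.* Let $V_k=\hat H(w^*,w^k)$. At $(w^*,0)$, inequality (10) reads $DE_k\le V_k-V_{k+1}$, so $E_k\to0$. It suffices to find $M$ such that

$$\|\bar w^{k+1}-w^*\|^2\le ME_k\qquad\text{for all large }k.\tag{15}$$

Indeed, (15) gives $w^k\to w^*$ and $V_{k+1}\le\frac{\hat\beta M}{2D}(V_k-V_{k+1})$. This is the assertion with $\bar\theta=M/(M+2D/\hat\beta)$.

Choose $(w,v)$ as in (2) with $t=\eta/(2\hat\beta)$. Then $w-w^k=h-tv$, and $\|Q(u-u^*)\|=\|Qu-b\|\le\|v\|$ by (1). Discarding the nonnegative quantities $DE_k$ and $\hat H(w,\bar w)$ from (10), we obtain

$$\eta t\|v\|^2\le\hat\beta\|h\|^2+\hat\beta t^2\|v\|^2+\bar\lambda^2\|Q\|\,\|h\|\,\|v\| .$$

Since $\hat\beta t^2=\eta t/2$, it follows that $\|v\|\le\kappa\|h\|$ with $\kappa$ independent of $k$. For large $k$ we thus have $\|v\|\le\tau$, and $(\mathcal T_1)$ gives $\|\bar w-w^*\|\le(a+t)\kappa\|h\|$. This proves (15) with $M=2(a+t)^2\kappa^2$.

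Now assume $(\mathcal T_3^*)$. Both $w^k$ and $\bar w^{k+1}$ tend to $w^*$, and $\nabla_1d_0$, $\nabla_1d_0'$ vanish on the diagonal. So, for large $k$,

$$\|G\|^2\le(\alpha_1+\mu)^2\|h_x\|^2+(\alpha_2+\mu')^2\|h_z\|^2 .$$

We have $\|Q^TA\|^2\le\|A^TA\|^2+\|B^TA\|^2$, and similarly for $Q^TB$. Hence the vector in (9) satisfies

$$\|\bar v\|^2\le2\eta^{-2}\|G\|^2+4\bar\lambda^2\big(\|Q^TA\|^2\|h_x\|^2+\|Q^TB\|^2\|h_z\|^2\big)+\eta^{-2}\|h_y\|^2\le NE_k .$$

Since $E_k\to0$, assumption $(\mathcal T_1)$ gives (15) with $M=a^2N$. $\square$

**Remark 2.** The proof of [13, Theorem 4.5] produces ratios tending to $\phi(q)$, which is smaller than the bound (11) stated there. This also follows from our argument when $(\mathcal T_3^*)$ holds. In the setting of Theorem 4.2, both $w^k$ and $\bar w^{k+1}$ tend to $w^*$, so the last paragraph of the preceding proof gives $\bar r_k^2\le a^2NE_k$ for large $k$. Inequality (10) at $(w^*,0)$ gives $2DE_k\le r_k^2-\bar r_k^2$. Thus $\bar r_k\le\phi(q)r_k$, and (13) applies.

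## 5. Discussion

**(1) Boundary solutions.** Assumption $(\mathcal T_3^*)$ cannot hold when $x^*$ lies on the boundary of $C$. If it did, $\nabla_1d_0(\cdot,x')$ would be bounded near $x^*$. A limit of these gradients would then be a subgradient at $x^*\notin C$, contrary to Section 2.1. The same applies to $z^*$. The linear convergence in Theorems 4.2 and 4.3 has no such restriction.

**(2) An example.** On $C=\mathbb R^n_{++}$, take the logarithmic-quadratic distance of [3], with $\sigma>\rho>0$:

$$d_0(x,x')=\frac\sigma2\|x-x'\|^2+\rho\sum_j\Big(x_j'^2\log\frac{x_j'}{x_j}+x_jx_j'-x_j'^2\Big).$$

Its $j$th partial derivative is $(\sigma+\rho)(x_j-x_j')-\rho(x_j-x_j')^2/x_j$. By (5), it satisfies (3) with $H_0(x,x')=\frac{\sigma+\rho}2\|x-x'\|^2$ and $\gamma=\frac{\sigma-\rho}{\sigma+\rho}$. Suppose that such distances are used in both blocks. Then the hypothesis on $\hat H$ in Theorem 4.3 always holds, and the one in Theorem 4.2 holds when $\sigma+\rho+\mu=1$ in each block. The solution may have zero coordinates.

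**(3) Unused hypotheses.** We did not use the summability of $a_k+b_k$, the continuity conditions on the induced distances, or the convergence theorem of [12].

## Conclusions and future research

Both rate theorems of [13] follow from inequality (10), tested at the solution and at a resolvent point. Hypothesis $(\mathcal T_3)$ is needed only at the solution, and only to recover particular constants. We have kept the uniqueness of the saddle point and the quadratic conditions on $\hat H$. It would be interesting to adapt the argument to nonunique solutions, and to entropic distances, which admit no quadratic upper bound near the boundary.
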